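\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Proposition]{proposition}
\declaretheorem[name=Remark]{remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\innp}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\Se}{S_{\varepsilon}}
\newcommand{\De}{D_{\varepsilon}}
\newcommand{\muD}{\hat{\mu}^{\mathcal D}}
\newcommand{\Lswap}{L^{\mathrm{swap}}_{\varepsilon,\lambda}}
\newcommand{\swap}{\mathrm{swap}}

\title{Generalization of Sinkhorn Coresets through the Product Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

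\begin{abstract}
We revisit the generalization theorem of Hajal, Besan\c{c}on and Malick for low-budget active learning, where the few points to be labeled are chosen by minimizing a Sinkhorn divergence. The existing proof goes through entropic duality and a dimension-free sample complexity theorem for entropic optimal transport. We show that neither is needed. Comparing each data point with an independent draw gives the statistical bound in a few lines, and the whole theorem follows from the definitions and the Cauchy--Schwarz inequality. The constant of the theorem, previously exponential in the inverse of the regularization parameter, becomes $1/4$. We prove that this value is optimal for every sample size.
\end{abstract}

\section{Introduction}

When labels are expensive, a learner may be able to annotate only a handful of its data points. Representation-based active learning chooses this subset, the \emph{coreset}, so that it resembles the full dataset in a feature space. Its analysis usually involves two comparisons: the coreset against the dataset, and the dataset against the population \citep{sener2018}.

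Optimal transport (OT) is suited to both, since a coupling between two measures controls the difference between their averages of any Lipschitz loss. \citet{mahmood2022} accordingly select coresets with the Wasserstein distance. However, empirical measures converge slowly in this distance when the dimension is large \citep{weed2019}. The entropic version of OT \citep{cuturi2013} behaves better: its value can be estimated at rates that do not depend on the dimension \citep{genevay2019,rigollet2025}.

The work closest to ours is \citet{hajal2026}, who select coresets with the Sinkhorn divergence \citep{genevay2018,feydy2019}. Their main theorem bounds both comparisons independently of the dimension. The first bound has a short proof. Nearly all the work goes into the second, for which they show that the expected divergence between a measure and its $n$-point empirical version is $O(1/n)$. This step combines strong duality, a reduction from one sample to two, an estimate of the optimal potentials on the diagonal, and the bias bound of \citet{rigollet2025}, which itself rests on strong concavity of the empirical dual problem. We know of no other proof of the theorem. Our observation is that this entire step can be removed, because the product coupling already gives a better bound.

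\paragraph*{Contributions.}
\begin{itemize}[leftmargin=0.5cm]
\item \textbf{Elementary proof.} We prove Theorem~1 of \citet{hajal2026} in full, without potentials, duality or sample complexity estimates. Bounding a transport cost by an independent coupling is a textbook device; our contribution is to notice that it suffices here. For the coreset inequality we keep the original short argument, which we write out.
\item \textbf{Optimal constant.} The proof gives $\kappa(\varepsilon)=1/4$ for all $\varepsilon>0$, and an explicit family of instances rules out any smaller value.
\end{itemize}
As an independent complement, Section~\ref{sec:swap} condenses the proof of the other theorem of \citet{hajal2026}, which concerns their local search.

\section{Generalization from the product coupling}

Sections~\ref{sec:prelim} and~\ref{sec:framework} fix the notation. Section~\ref{sec:example} presents an example that suggests which coupling to use, and Section~\ref{sec:genbound} states the theorem.

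\subsection{Preliminaries on optimal transport}\label{sec:prelim}

Let $\alpha,\beta$ be probability measures with bounded support in $\R^d$, and let $\Pi(\alpha,\beta)$ be the set of their couplings. For a ground cost $c$ and $\varepsilon>0$, the entropic cost and the Sinkhorn divergence are
\begin{align}
\Se(\alpha,\beta)&=\min_{\pi\in\Pi(\alpha,\beta)}\int c\,d\pi+\varepsilon\,\KL(\pi,\alpha\otimes\beta),\label{eq:cost}\\
\De(\alpha,\beta)&=\Se(\alpha,\beta)-\tfrac12\Se(\alpha,\alpha)-\tfrac12\Se(\beta,\beta).\label{eq:div}
\end{align}
The Kullback--Leibler term is nonnegative and vanishes at the product coupling $\pi=\alpha\otimes\beta$.

Write $\norm{\cdot}$ for the Euclidean norm, $m_\alpha$ for the mean of $\alpha$, and $\Var[\alpha]=\int\norm{y}^2d\alpha(y)-\norm{m_\alpha}^2$ for its variance. Expanding the square gives
\begin{align}\label{eq:var}
\iint\norm{y-z}^2\,d\alpha(y)\,d\alpha(z)=2\Var[\alpha].
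\end{align}

\subsection{Coreset framework for active learning}\label{sec:framework}

The dataset $\mathcal D=(y_1,\dots,y_n)$ consists of independent draws from a distribution $\mu$ on $\R^d$. A nonempty set $S\subseteq[n]=\{1,\dots,n\}$ defines the measure $\hat\mu_S=|S|^{-1}\sum_{i\in S}\delta_{y_i}$, and we write $\muD=\hat\mu_{[n]}$. Given a budget $B$, the Sinkhorn divergence coreset $S^*$ minimizes $\De(\hat\mu_S,\muD)$ subject to $|S|=B$. For a family of losses $f_\theta$, the true, empirical and coreset risks are
\[
R(\theta)=\int f_\theta\,d\mu,\qquad
\hat R_n(\theta)=\int f_\theta\,d\muD,\qquad
\hat R_S(\theta)=\int f_\theta\,d\hat\mu_S .
\]
The error $R-\hat R_S$ is the sum of the \emph{generalization term} $R-\hat R_n$ and the \emph{coreset loss} $\hat R_n-\hat R_S$.

\subsection{Memorization on high-dimensional instances}\label{sec:example}

Let $\mu_d$ be the uniform distribution on $\{e_1/2,\dots,e_d/2\}$, where $(e_j)$ is the standard basis of $\R^d$. For $L>0$ and $\theta=(\theta_1,\dots,\theta_n)\in(\R^d)^n$, consider the $L$-Lipschitz loss
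\[
f_\theta(y)=L\min_{i\in[n]}\norm{y-\theta_i},
\]
together with the estimator $\hat\theta=(y_1,\dots,y_n)$, which memorizes the data. The distance to the sample is the classical test function for Wasserstein lower bounds \citep[Theorem~2.14]{chewi2024}; see also \citet{arora2017} for the resulting failure of generalization in high dimension.

\begin{restatable}[Generalization term under memorization]{proposition}{memorization}\label{prop:sharp}
For these instances,
\[
\Var[\mu_d]=\frac14\Big(1-\frac1d\Big)
\qquad\text{and}\qquad
\E\big[R(\hat\theta)-\hat R_n(\hat\theta)\big]=\frac{L}{\sqrt2}\Big(1-\frac1d\Big)^{n}.
\]
Consequently, for any fixed $n$, if this expectation is at most $L\sqrt{\frac{\kappa}{n}+\frac{2n-1}{n}\Var[\mu_d]}$ for all $d$, then $\kappa\ge1/4$.
\end{restatable}

The computation is in Appendix~\ref{apx:example}. When $d\gg n$, a fresh point is almost always equidistant from all the data points, so all couplings of $\mu_d$ and $\muD$ have nearly the same cost. For a bound that must hold in every dimension, we may therefore try the simplest one, $\mu\otimes\muD$.

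\subsection{Generalization bound with the optimal constant}\label{sec:genbound}

The following is Theorem~1 of \citet{hajal2026}, with an explicit constant. Its complete proof is in Appendix~\ref{apx:gen}.

\begin{restatable}[Generalization bound]{theorem}{genbound}\label{thm:gen}
Let $\varepsilon>0$ and $c(y,z)=\norm{y-z}^2$, and let every $f_\theta$ be $L$-Lipschitz. For every $\theta$ and every nonempty $S\subseteq[n]$, in particular for $S=S^*$,
\[
\hat R_n(\theta)-\hat R_S(\theta)\le L\sqrt{\De(\hat\mu_S,\muD)+\Var[\hat\mu_S]+\Var[\muD]}.
\]
If in addition $\norm{y}\le\frac12$ for $\mu$-almost every $y$, then every estimator $\hat\theta$ satisfies
\[
\E\big[R(\hat\theta)-\hat R_n(\hat\theta)\big]
\le L\sqrt{2\Var[\mu]}
\le L\sqrt{\frac{\kappa}{n}+\frac{2n-1}{n}\Var[\mu]},
\qquad \kappa=\frac14 .
\]
\end{restatable}

The original proof produces $\kappa(\varepsilon)=\kappa_0(\varepsilon)+\frac\varepsilon2(e^{1/\varepsilon}-1)$, where $\kappa_0(\varepsilon)>0$ comes from \citet{rigollet2025}. Since $e^t-1\ge t$, this constant always exceeds $1/2$. Theorem~\ref{thm:gen} thus implies the original bound for every $\varepsilon$, $n$ and $\mu$. By Proposition~\ref{prop:sharp}, the value $1/4$ cannot be lowered, even if $\kappa$ is allowed to depend on $\varepsilon$ and $n$.

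\begin{remark}[Product coupling for the coreset loss]
With $\alpha=\hat\mu_S$ and $\beta=\muD$, the product coupling bounds the coreset loss by $L(\norm{m_\alpha-m_\beta}^2+\Var[\alpha]+\Var[\beta])^{1/2}$. This is also at least as good as the bound of the theorem. Indeed, $\De(\alpha,\beta)$ equals $\norm{m_\alpha-m_\beta}^2$ plus the divergence between the centered measures \citep[Proposition~5.6]{lavenant2024}, and the latter is nonnegative \citep[Theorem~1]{feydy2019}. Our proof uses neither of these facts.
\end{remark}

\section{Approximation guarantees for swap descent}\label{sec:swap}

This section is not used for Theorem~\ref{thm:gen}. We recall the local search of \citet{hajal2026} and state its guarantee.

Let $1\le B<n$. On the hypersimplex $\{x\in[0,1]^n:\sum_i x_i=B\}$, whose vertices are the selections, define for $\lambda\in(0,1)$
\[
\hat\mu_x=\frac1B\sum_{i}x_i\delta_{y_i},\qquad
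F(x)=\De(\hat\mu_x,\muD),\qquad
F_\lambda(x)=F\big((1-\lambda)x+\lambda u\big),\qquad u=\frac Bn\mathbf 1 .
\]
Note that $F(u)=0$. For a vertex $x$, let $\swap(x)$ be the set of vertices obtained by exchanging a $1$ and a $0$. From each of its starting vertices, the algorithm repeatedly moves from $x$ to a minimizer $x^+$ of $\innp{\nabla F_\lambda(x)}{\cdot}$ over $\swap(x)$, until a vertex is repeated. It outputs a visited vertex $\bar x$ with the smallest value of $F_\lambda$.

As in the original analysis, we rely on two properties from \citet[Theorem~1, Proposition~2 and Eq.~(26)]{feydy2019}. They hold for symmetric, nonnegative, Lipschitz costs vanishing on the diagonal such that $e^{-c/\varepsilon}$ is a positive universal kernel, which includes the Euclidean distance and its square. First, $F$ is convex. Second, its derivatives in feasible directions, including at the boundary, are given by $\nabla F(x)=(\mathbf f-\mathbf p)/B$, where each of the potentials $\mathbf f,\mathbf p$ has the form
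\begin{align}\label{eq:softmin}
i\longmapsto-\varepsilon\log\sum_{j}w_j\,e^{-C_{ij}/\varepsilon},\qquad C_{ij}=c(y_i,y_j),
\end{align}
for some nonzero vector $w\ge0$. We write $\norm{C}_\infty=\max_{i,j}C_{ij}$.

In the spirit of the curvature constant of \citet{jaggi2013}, we measure smoothness by the linearization error:
\begin{align}\label{eq:Lswap}
\Lswap=2\max_{x\text{ vertex},\ v\in\swap(x)}\Big(F_\lambda(v)-F_\lambda(x)-\innp{\nabla F_\lambda(x)}{v-x}\Big).
\end{align}
This is a maximum of finitely many numbers, so its finiteness requires no stability result for potentials. The constant of \citet{hajal2026} is an upper bound on the second derivative of $F_\lambda$ along the same edges, so by Taylor's formula it is at least~\eqref{eq:Lswap}. Both constants also depend on the instance.

\begin{restatable}[Suboptimality of swap descent]{theorem}{swapdescent}\label{thm:swap}
Let $x^*$ minimize $F$ over the vertices, and let $k^*\le B$ be the number of swaps separating $\bar x$ from $x^*$. Then
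\[
F(\bar x)-F(x^*)\le\frac{k^*\Lswap}{2}+2\lambda\Big(1-\frac Bn\Big)\norm{C}_\infty .
\]
\end{restatable}

This is Theorem~2 of \citet{hajal2026}, with $2$ in place of $4$ in the last term. The proof, in Appendix~\ref{apx:swap}, keeps their local search argument and treats the mixture with one tangent inequality.

\section{Limitations}

We bypass the estimate $\E[\De(\mu,\muD)]=O(1/n)$ of \citet[Lemma~1]{hajal2026} and do not reprove it. It is not part of their theorem, but it has its own interest. Also, like the original bound, ours does not tend to zero as $n$ grows. Proposition~\ref{prop:sharp} shows that this is unavoidable under the stated hypotheses: a vanishing bound must depend on the dimension, or further restrict the distribution or the losses.

\section{Conclusion}

The dimension-free generalization theorem for Sinkhorn divergence coresets follows from the Cauchy--Schwarz inequality and the variance identity~\eqref{eq:var}. Using the product coupling between the population and the sample removes the statistical theory of entropic OT from the proof and gives the best possible constant.

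\appendix

\section*{Appendix}

The three proofs are independent of one another:
\begin{itemize}[leftmargin=0.5cm]
\item Appendix~\ref{apx:gen} proves the \textbf{generalization bound}, which is the main result;
\item Appendix~\ref{apx:example} proves the \textbf{optimality of its constant};
\item Appendix~\ref{apx:swap} proves the \textbf{guarantee for swap descent}.
\end{itemize}

\section{Generalization bound}\label{apx:gen}

\genbound*

\begin{proof}
\emph{Coreset loss} (as in \citealp{hajal2026}). Set $\alpha=\hat\mu_S$ and $\beta=\muD$. Let $\pi$ attain the minimum in~\eqref{eq:cost}, which here is that of a continuous function on a polytope. The Lipschitz property, Cauchy--Schwarz and $\KL\ge0$ give
\[
\hat R_n(\theta)-\hat R_S(\theta)
=\int\big(f_\theta(z)-f_\theta(y)\big)\,d\pi(y,z)
\le L\Big(\int\norm{y-z}^2d\pi(y,z)\Big)^{1/2}
\le L\sqrt{\Se(\alpha,\beta)}.
\]
Inserting the product coupling in~\eqref{eq:cost} and using~\eqref{eq:var} gives $\Se(\alpha,\alpha)\le2\Var[\alpha]$, and likewise for $\beta$. By~\eqref{eq:div}, $\Se(\alpha,\beta)\le\De(\alpha,\beta)+\Var[\alpha]+\Var[\beta]$, which proves the first claim.

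\medskip
\emph{Generalization term.} For every dataset and every $\theta$,
\[
R(\theta)-\hat R_n(\theta)
=\frac1n\sum_{i=1}^n\int\big(f_\theta(y)-f_\theta(y_i)\big)\,d\mu(y)
\le\frac Ln\sum_{i=1}^n\int\norm{y-y_i}\,d\mu(y).
\]
The right-hand side does not involve $\theta$, so we may take $\theta=\hat\theta$, however $\hat\theta$ depends on the data. Each $y_i$ has law $\mu$. Taking expectations, then applying Cauchy--Schwarz and~\eqref{eq:var}, we get
\[
\E\big[R(\hat\theta)-\hat R_n(\hat\theta)\big]
\le L\iint\norm{y-z}\,d\mu(y)\,d\mu(z)
\le L\sqrt{2\Var[\mu]}.
\]
Finally, $\Var[\mu]\le\int\norm{y}^2d\mu(y)\le\frac14$, so that
\[
2\Var[\mu]=\frac{\Var[\mu]}{n}+\frac{2n-1}{n}\Var[\mu]\le\frac1{4n}+\frac{2n-1}{n}\Var[\mu].\qedhere
\]
\end{proof}

\section{Optimality of the constant}\label{apx:example}

\memorization*

\begin{proof}
Every atom of $\mu_d$ has squared norm $1/4$ and the mean has squared norm $1/(4d)$, which gives the variance. Distinct atoms are at distance $1/\sqrt2$. Hence $f_{\hat\theta}$ equals $0$ on the atoms that occur in the dataset and $L/\sqrt2$ on the others. In particular $\hat R_n(\hat\theta)=0$. A given atom is absent from the dataset with probability $(1-1/d)^n$, which gives the expectation. Squaring the assumed bound and letting $d\to\infty$ yields $\frac12\le\frac\kappa n+\frac{2n-1}{4n}$, that is, $\kappa\ge\frac14$.
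\end{proof}

\section{Analysis of swap descent}\label{apx:swap}

\swapdescent*

\begin{proof}
The successor $\bar x^+$ is also a visited vertex, so $F_\lambda(\bar x^+)\ge F_\lambda(\bar x)$. (The same holds if $\bar x$ is chosen as the best vertex of the final cycle.) By the choice of $\bar x^+$ and by~\eqref{eq:Lswap}, every $v\in\swap(\bar x)$ satisfies
\[
\innp{\nabla F_\lambda(\bar x)}{v-\bar x}\ge\innp{\nabla F_\lambda(\bar x)}{\bar x^+-\bar x}\ge-\tfrac12\Lswap .
\]
The vector $x^*-\bar x$ is a sum of $k^*$ such directions $v-\bar x$. Convexity of $F_\lambda$ therefore gives
\begin{align}\label{eq:local}
F_\lambda(\bar x)-F_\lambda(x^*)\le\tfrac12k^*\Lswap .
\end{align}
Since $F$ is convex and nonnegative \citep[Theorem~1]{feydy2019}, with $F(u)=0$, we also have
\begin{align}\label{eq:opt}
F_\lambda(x^*)-F(x^*)\le-\lambda F(x^*)\le0 .
\end{align}

As $0\le C_{ij}\le\norm{C}_\infty$, the entries of a vector of the form~\eqref{eq:softmin} lie in an interval of length $\norm{C}_\infty$. Any two entries of $\nabla F(\bar x)$ thus differ by at most $2\norm{C}_\infty/B$. The positive and negative parts of $\bar x-u$ each sum to $B(1-B/n)$, so the tangent inequality for $F$ at $\bar x$ gives
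\begin{align}\label{eq:mix}
F(\bar x)-F_\lambda(\bar x)\le\lambda\innp{\nabla F(\bar x)}{\bar x-u}\le2\lambda\Big(1-\frac Bn\Big)\norm{C}_\infty .
\end{align}
Adding~\eqref{eq:local}, \eqref{eq:opt} and~\eqref{eq:mix} proves the claim.
\end{proof}

\end{document}
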